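# Optimal Robustness Guarantees for Gaussian Processes: The Linear Model Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a Gaussian process (GP) model requires a bound on the probability that some small change of the input produces a large change of the prediction. Cardelli, Kwiatkowska, Laurenti and Patane obtained such a bound from the Borell-TIS inequality and Dudley's integral. In this paper we ask for the best possible one. We prove that, above an explicit threshold, the linear model is exactly the least robust GP with a given Lipschitz constant. This holds for every compact neighbourhood and every input dimension. It is a form of Slepian's inequality that does not need equal variances, and its threshold is optimal up to a factor $\sqrt3+o(1)$. When a bound on the variance is also available, we give a second guarantee, which always improves the original one and is asymptotically exact in the worst case on hyper-cubes.

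## Introduction

A Bayesian model in a safety-critical system should behave consistently on a whole neighbourhood of a test input. For GPs, Cardelli et al. (2019) measure this by the posterior probability that the prediction moves by more than $\delta$ somewhere in the neighbourhood. Their main theorem bounds this probability through a few computable constants: a Lipschitz constant of the canonical metric, and bounds on the mean and variance of the change in prediction.

Their bound, like later bounds based on chaining or exponential moments, leaves open how much of its conservatism is necessary. To settle this one has to find the least robust GP compatible with the constants. The natural candidate is the linear model, which maximizes the *expected* supremum by the Sudakov-Fernique inequality. A certificate, however, concerns a *tail probability*. Slepian's inequality compares tails only for processes with equal variances, and here the variances differ.

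We show that the comparison nevertheless holds, with no loss in either the level or the probability. Let $X,Y$ be centred GPs on a countable set, and suppose that the variables $Y_t$ span a space of dimension at most $m$. If
$$\mathbb E(X_s-X_t)^2\le \mathbb E(Y_s-Y_t)^2\quad\text{and}\quad \mathbb EX_t^2\le \mathbb EY_t^2\le\sigma^2$$
for all $s,t$, then
$$P(\sup_t X_t>u)\le P(\sup_t Y_t>u)\qquad\text{for all }u\ge\sigma\sqrt{3(m+1)}.\tag{1}$$
The process $X$ may have infinite rank.

Our contributions are the following.

- We prove (1) and obtain from it a safety bound that is attained (Theorem 1). The order of the threshold is necessary (Proposition 1).
- We give a bound that also uses the variance and is smaller than that of Cardelli et al. whenever theirs applies (Theorem 2 and Corollary 1).
- On hyper-cubes we determine the worst-case probability: exactly above the threshold if the variance bound is inactive, and asymptotically if it is active (Theorem 3).
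- We transfer the bounds to vector-valued predictions (Theorem 4).

#### Why is a threshold needed?

Without equal variances, the comparison can fail at low levels.

**Example 1.** Let $g_1,g_2$ be independent standard normal variables. On $[0,1]$ put $X(x)=g_1\sin x+g_2(1-\cos x)$ and $Y(x)=g_1x$. The increments and variances of $X$ are dominated by those of $Y$. Since
$$X(x)=2\sin(x/2)\,\big(g_1\cos(x/2)+g_2\sin(x/2)\big),$$
we have $P(\sup X>0)=\frac12+\frac1{4\pi}$, whereas $P(\sup Y>0)=\frac12$. Hence the inequality in (1) is false for small $u>0$.

### Related Work

Blaas et al. (2020) and Patane et al. (2022) certify the decisions of a GP, which is a different quantity from the one studied here. Uniform bounds for GP regression have been derived by discretization (Lederer, Umlauft and Hirche 2019) and by generic chaining (Liu and Kok 2025). For smooth fields, Euler characteristic methods approximate the tail at high levels (Taylor, Takemura and Adler 2005). These works do not identify the worst case for given constants.

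The closest predecessor of (1) is Vitale (2000). He points out that the equal variances in Slepian (1962) are a serious restriction and, under the increment and variance hypotheses above, compares the *integrated* tails. Mourtada (2026, Corollary 1.5) compares distribution functions of oscillations over convex index sets, up to universal constants in the level and in the exponent. We know of no earlier lossless comparison of the form (1). Our proof starts from Slepian's sign condition and uses the inequality of Ehrhard (1983). It also lifts the points to a higher dimension, a device familiar from the Kneser-Poulsen problem (Bezdek and Connelly 2002).

Theorem 2 combines two existing ideas. One is the control of exponential moments by the Wills functional (Vitale 1996), together with the comparison principle of Mourtada (2023), which we use in a weighted form. The other is the sharpening of Markov's inequality for convex functions due to Gozlan et al. (2017). What we add there is the proof that the resulting bound is asymptotically optimal, including its constant.

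## Problem Formulation

Let $\mathbf z$ be a separable GP with inputs in $\mathbb R^m$ and values in $\mathbb R^n$, conditioned on a dataset $\mathcal D$. All probabilities involving $\mathbf z$ are posterior probabilities. Fix a compact set $T\subset\mathbb R^m$ with at least two points, a test point $x^*\in T$ and $\delta>0$. We study the two problems of Cardelli et al. (2019).

**Problem 1 (Probabilistic Safety).** For an output component $i$, bound
$$\phi_1=P\big(\exists x\in T:\ \mathbf z^{(i)}(x^*)-\mathbf z^{(i)}(x)>\delta\big).$$

**Problem 2 (Probabilistic Invariance).** Bound
$$\phi_2=P\big(\exists x\in T:\ \|\mathbf z(x^*)-\mathbf z(x)\|_1>\delta\big).$$

Throughout, $|\cdot|$ is the Euclidean norm and $g$ is a standard Gaussian vector in $\mathbb R^m$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

Decompose $\mathbf z^{(i)}(x^*)-\mathbf z^{(i)}(x)=\mu^o(x)+X(x)$, where $\mu^o$ is the mean. Thus $X$ is centred and $X(x^*)=0$. Its canonical metric is $d(x_1,x_2)=(\mathbb E(X(x_1)-X(x_2))^2)^{1/2}$. The model is described on $T$ by constants $K,\xi>0$, $\mu_0\ge0$ and $b\in\mathbb R^m$ such that

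- **(A1)** $d(x_1,x_2)\le K|x_1-x_2|$;
- **(A2)** $\mu^o(x)\le\mu_0+\langle b,x-x^*\rangle$;
- **(A3)** $\mathbb EX(x)^2\le\xi$.

We call $u=\delta-\mu_0$ the *margin*, and put $R=\max_{x\in T}|x-x^*|$.

Theorem 1 of Cardelli et al. concerns a hyper-cube of side $D$, with $b=0$, $\mu_0=\sup_T\mu^o$ and $\xi=\sup_T\mathbb EX^2$. It states that, for $u>12J$,
$$\phi_1\le\exp\Big(-\frac{(u-12J)^2}{2\xi}\Big),\qquad J=\int_0^{\frac12\sup d}\sqrt{m\ln\Big(1+\frac{\sqrt m\,KD}{s}\Big)}\,ds.\tag{2}$$

**Example 2.** Let $m=2$, $T=x^*+[-\gamma,\gamma]^2$ and $X(x)=K\langle g,x-x^*\rangle$, so that $\xi=2K^2\gamma^2$. Suppose we wish to certify $\phi_1\le10^{-3}$ from the constants alone. Here $J\ge\sqrt{2\xi\ln3}$, so (2) needs a margin above $21\sqrt\xi$. If $12J$ is replaced by the Sudakov-Fernique bound $mKD/\sqrt{2\pi}$, which equals $\mathbb E\sup X$ in this case, the required margin is still about $4.85\sqrt\xi$.

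## Theoretical Results

Our main result uses only (A1) and (A2). Complete proofs of all statements are in the Supplementary Materials.

**Theorem 1.** *Assume (A1), (A2) and*
$$u\ge R\sqrt{3(m+1)K^2+|b|^2}.$$
*Then*
$$\phi_1\le P\Big(\max_{x\in T}\,\langle Kg+b,\,x-x^*\rangle>u\Big).\tag{3}$$
*Equality holds for the linear model $\mathbf z^{(i)}(x)=-\langle Kg+b,x\rangle$, with $\mu_0=0$.*

*Proof sketch.* The covariance of $X$ dominates, entry by entry, an indefinite matrix of low rank that has the same diagonal. This matrix is not a covariance, so Gaussian interpolation is unavailable. It still yields a differential inequality, of wave type, for the exceedance probability as a function of the thresholds. We integrate that inequality along a characteristic cone, where the second derivatives of unknown sign cancel. At one end of the cone the event is contained in the exceedance event of the linear model. At the other end the thresholds carry a $\chi^2$ perturbation, which Ehrhard's inequality removes. ∎

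To obtain (1), write $Y_t=\langle g,x_t\rangle$ and apply the theorem to finite subsets of $\{x_t\}$ with $x^*=0$ adjoined.

The order of the threshold cannot be lowered, even for Euclidean balls.

**Proposition 1.** *Let $T$ be the unit ball centred at $x^*$, and let $K=1$, $\mu_0=0$, $b=0$. For every sufficiently large $m$, some GP satisfying (A1) and (A2) violates (3) at $u=\sqrt m-1$.*

Assumption (A1) implies (A3) with $\xi=K^2R^2$. The next bound exploits a smaller value of $\xi$.

**Theorem 2.** *Assume (A1)–(A3) with $b=0$, and define*
$$W(\lambda)=\mathbb E\exp\max_{x\in T}\Big[\lambda K\langle g,x-x^*\rangle-\frac{\lambda^2}{2}\big(K^2|x-x^*|^2-\xi\big)_+\Big],$$
$$I(u)=\sup_{\lambda>0}\,[\lambda u-\ln W(\lambda)].$$
*If $I(u)>0$, then*
$$\phi_1\le\bar\Phi\big(\sqrt{2I(u)}\big).\tag{4}$$
*If $T$ is a hyper-cube of side $D$, then $W(\lambda)\le e^{\lambda^2\xi/2}(1+\lambda KD/\sqrt{2\pi})^m$. In particular, for $u>0$,*
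$$2I(u)\ge\frac{u^2}{\xi}-2m\ln\Big(1+\frac{KDu}{\sqrt{2\pi}\,\xi}\Big).\tag{5}$$

The bound (4) is smaller than the Chernoff bound $e^{-I(u)}$ by a factor of at least $\sqrt{4\pi I(u)}$. It also dominates both bounds used in Example 2.

**Corollary 1.** *In the setting of (2), let $E=\min\{3J,\ mKD/\sqrt{2\pi}\}$. For every $u>E$ we have $I(u)>0$ and*
$$\phi_1\le\bar\Phi\big(\sqrt{2I(u)}\big)\le\bar\Phi\Big(\frac{u-E}{\sqrt\xi}\Big)\le\frac12\exp\Big(-\frac{(u-E)^2}{2\xi}\Big).$$

We can now describe the best guarantee that the constants $K,\xi,\mu_0$ allow.

**Theorem 3.** *Let $T=x^*+[-\gamma,\gamma]^m$ and $b=0$. Let $\Pi(u)$ be the supremum of $\phi_1$ over all GPs satisfying (A1)–(A3), and put $L(u)=P(K\gamma\|g\|_1>u)$.*

*(i) If $\xi\ge mK^2\gamma^2$, then $L(u)\le\Pi(u)\le e\,L(u)$ for all $u>0$. Moreover,*
$$\Pi(u)=L(u)\qquad\text{for }u\ge K\gamma\sqrt{3m(m+1)}.$$

*(ii) If $\xi<mK^2\gamma^2$, let $T_\xi=\{x\in T:K|x-x^*|\ge\sqrt\xi\}$. As $u\to\infty$ with the other parameters fixed,*
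$$\Pi(u)\sim\bar\Phi\big(\sqrt{2I(u)}\big)\sim\operatorname{vol}(T_\xi)\Big(\frac{Ku}{\sqrt{2\pi}\,\xi}\Big)^m\bar\Phi\Big(\frac u{\sqrt\xi}\Big).$$

For Problem 2, let $\mathcal B(u;K,\xi)$ be the smaller of the applicable bounds (3) and (4) with $b=0$. Set $\mathcal B=1$ if neither applies.

**Theorem 4.** *Suppose that component $i$ satisfies (A1) and (A3) with constants $K_i,\xi_i$, and that $u=\delta-\sup_{x\in T}\|\mathbb E[\mathbf z(x^*)-\mathbf z(x)]\|_1$ is positive. Then*
$$\phi_2\le\min\Big\{2\sum_{i=1}^n\mathcal B(u/n;K_i,\xi_i),\ \ 2^n\,\mathcal B(u;\bar K,\bar\xi)\Big\},$$
*where $\bar K=\sum_iK_i$ and $\bar\xi=(\sum_i\sqrt{\xi_i})^2$. For independent components one may take $\bar K^2=\sum_iK_i^2$ and $\bar\xi=\sum_i\xi_i$. With this choice, $2^n$ cannot be replaced by a smaller constant.*

By Corollary 1, the first term is already smaller than the bound in Theorem 2 of Cardelli et al. whenever the latter applies.

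**Example 3.** We return to Example 2. Since $|g_1|+|g_2|=\max\{|g_1+g_2|,|g_1-g_2|\}$, Theorem 1 gives
$$\phi_1\le1-\big(1-2\bar\Phi(u/\sqrt\xi)\big)^2\qquad\text{for }u\ge3\sqrt\xi$$
for every GP with the same constants. The margin $3.49\sqrt\xi$ therefore certifies $\phi_1\le10^{-3}$. No sound method can certify this at $3.48\sqrt\xi$, because the linear model fails there.

### Constant Computation

With $b=0$, the constants are those for which Cardelli et al. already give algorithms. For a hyper-cube centred at $x^*$, the right side of (3) is $P(\gamma\sum_\alpha|Kg_\alpha+b_\alpha|>u)$, the tail of a convolution of $m$ one-dimensional laws. For a ball centred at $x^*$, it is a non-central $\chi^2$ tail. The bound (5) is in closed form.

Since $T$ is arbitrary, anisotropic models are covered as well. If $d(x_1,x_2)\le|A(x_1-x_2)|$ for an invertible matrix $A$, then Theorems 1 and 2 apply to the set $AT$ with $K=1$.

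## Conclusion

Above an explicit threshold, certifying all GPs with a given Lipschitz constant is the same as certifying one linear model. With a variance bound, we improved the guarantee of Cardelli et al. over its whole range and found the worst-case asymptotics on hyper-cubes. Our optimality statements concern the class of GPs described by the constants, and an individual posterior may be more robust. Two questions remain open. One is the best constant in the threshold of (1), which for large $m$ lies between $1$ and $\sqrt3$. The other is the exact value of $\Pi(u)$ at finite $u$ when the variance bound is active.

## Supplementary Materials

We first list the published results that we use and make some reductions. We then prove two lemmas, followed by the statements of the main text.

- **Ehrhard (1983).** If $\gamma_k$ is the standard Gaussian measure on $\mathbb R^k$, $A,B$ are convex sets of positive measure and $0<t<1$, then
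$$\Phi^{-1}(\gamma_k(tA+(1-t)B))\ge t\,\Phi^{-1}(\gamma_k(A))+(1-t)\,\Phi^{-1}(\gamma_k(B)).$$
- **Kwapień (1994).** An integrable convex function of a Gaussian vector exceeds its mean with probability at most $1/2$.
- **Sudakov-Fernique** (Adler and Taylor 2007, Theorem 2.2.3). If Gaussian vectors $U,V$ have equal means and $\mathbb E(U_j-U_l)^2\le\mathbb E(V_j-V_l)^2$ for all $j,l$, then $\mathbb E\max_jU_j\le\mathbb E\max_jV_j$.
- **Kirszbraun's theorem** (Valentine 1945). A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.
- **Piterbarg (1996, Theorem 7.1).** If $S$ is a centred GP with covariance $e^{-|x-y|^2/2}$ and $A\subset\mathbb R^m$ is compact and Jordan measurable with positive volume, then $P(\sup_AS>t)\sim\operatorname{vol}(A)(t/\sqrt{2\pi})^m\bar\Phi(t)$ as $t\to\infty$.
- **Tracy and Widom (1996).** If $A$ is an $m\times m$ matrix of independent standard normals, then $m^{1/6}\big(\lambda_{\max}((A+A^\top)/2)-\sqrt{2m}\big)$ converges in distribution.

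### Reductions

The change of variable $x\mapsto K(x-x^*)$ lets us assume $x^*=0$ and $K=1$ in the scalar statements. It replaces $R$ by $KR$ and $b$ by $b/K$.

By separability and monotone convergence, it suffices to prove the upper bounds for the maximum over finitely many distinct nonzero points $x_1,\dots,x_k\in T$. The origin is irrelevant because $u>0$. Write $X_j=X(x_j)$, let $\Sigma$ be the covariance matrix of this vector, and put $d_{jl}=d(x_j,x_l)$. We then have
$$d_{jl}\le|x_j-x_l|,\qquad\Sigma_{jj}\le|x_j|^2,\tag{6}$$
and also $\Sigma_{jj}\le\xi$ under (A3).

We may assume that $\Sigma$ is positive definite. To see this, replace $X_j$ by $\sqrt{1-\tau}\,X_j+\sqrt\tau\,\eta Z_j$, where the $Z_j$ are independent standard normals, independent of $X$. For a small fixed $\eta>0$, the constraints hold for all $\tau\in(0,1)$. The exceedance events are open sets, so upper bounds on their probabilities survive the limit $\tau\to0$.

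### Proofs

**Lemma 1.** *Let $\nu\ge0$ be an integer and $S=\chi^2_\nu-\nu$, with $\chi_0^2=0$. For all $t,\theta\ge0$ we have $\mathbb E\bar\Phi(t+\theta S)\ge\bar\Phi(t)$.*

*Proof.* The case $\nu=0$ is trivial. Otherwise let $p_\nu$ be the density of $\chi^2_\nu$, and put
$$\Delta(y)=P(S<-y)-P(S>y),\qquad y\ge0.$$
Then $\int_0^\infty\Delta=-\mathbb ES=0$, and $\Delta'(y)=p_\nu(\nu+y)-p_\nu(\nu-y)$ for $y\ne\nu$. On $(0,\nu)$,
$$\ln\frac{p_\nu(\nu-y)}{p_\nu(\nu+y)}=y-\Big(\frac\nu2-1\Big)\ln\frac{\nu+y}{\nu-y}.$$
This function is positive if $\nu\le2$. If $\nu>2$, it is concave and vanishes at $0$. For $y>\nu$ we have $p_\nu(\nu-y)=0$.

Hence $\Delta$ is first nonincreasing and then nondecreasing. Since it tends to $0$, there is $y_0\ge0$ with $\Delta\ge0$ on $[0,y_0)$ and $\Delta\le0$ on $(y_0,\infty)$.

For $y\ge0$ we have $\varphi(t-\theta y)\ge\varphi(t+\theta y)$, and the latter is nonincreasing in $y$. Therefore
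$$\begin{aligned}\mathbb E\bar\Phi(t+\theta S)-\bar\Phi(t)&=\theta\int_0^\infty\big[\varphi(t-\theta y)P(S<-y)-\varphi(t+\theta y)P(S>y)\big]dy\\&\ge\theta\int_0^\infty\varphi(t+\theta y)\Delta(y)\,dy\ \ge\ \theta\,\varphi(t+\theta y_0)\int_0^\infty\Delta=0.\qquad∎\end{aligned}$$

The next lemma is the main step. When $\kappa=0$ it is a case of Slepian's inequality.

**Lemma 2.** *Let $(X_1,\dots,X_k)$ be a centred Gaussian vector with positive definite covariance $\Sigma$, and put $F(v)=P(\exists j:X_j>v_j)$. Let $N\ge2$. Suppose that $y_1,\dots,y_k\in\mathbb R^N$, $a\in\mathbb R^k$ and $\kappa\in[0,\infty)^k$ satisfy*
$$\Sigma_{jl}\ge\Gamma_{jl}:=\langle y_j,y_l\rangle-a_j\kappa_l-a_l\kappa_j,\qquad\text{with equality for }j=l.$$
*For a standard Gaussian vector $G$ in $\mathbb R^N$, put*
$$p=P\big(\exists j:\ \langle G,y_j\rangle\ge a_j+\tfrac12|G|^2\kappa_j\big).$$
*If $p\le1/2$, then $F\big(a+\frac{3N}2\kappa\big)\le p$.*

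*Proof.* **Step 1: a differential inequality.** The function $F$ is the convolution of an indicator with a nondegenerate Gaussian density, so it is smooth with bounded derivatives. Since $1-F$ is a distribution function, $\partial_jF\le0$, and $\partial_j\partial_lF\le0$ for $j\ne l$.

The function $(s,v)\mapsto F(v/\sqrt s)=P(\exists j:\sqrt sX_j>v_j)$ solves the heat equation with covariance $\Sigma$. At $s=1$ this gives
$$\sum_{j,l}\Sigma_{jl}\,\partial_j\partial_lF(v)+\sum_jv_j\,\partial_jF(v)=0.$$
Replacing $\Sigma$ by $\Gamma$ can only increase the left side. Let $y^\alpha\in\mathbb R^k$ collect the $\alpha$-th coordinates of $y_1,\dots,y_k$. Write $F'[\cdot]$ and $F''[\cdot,\cdot]$ for the first two differentials of $F$ at $v$. For every $v$ we obtain
$$\Lambda:=\sum_{\alpha=1}^NF''[y^\alpha,y^\alpha]-2F''[a,\kappa]+F'[v]\ \ge\ 0.\tag{7}$$

**Step 2: a monotone quantity.** For $\rho\ge1$ and $z\in\mathbb R^N$, set
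$$w=\sqrt{\rho^2-1},\qquad r=|z|^2,\qquad Y=\sum_\alpha z_\alpha y^\alpha,\qquad c=2+\frac N2,$$
$$v(\rho,z)=\rho a-wY+\Big(c+\frac{\rho+1}2\,r\Big)\kappa .$$
From now on, $F$ and its differentials are evaluated at this $v$. Put $f=F(v)$ and $q=-F'[\kappa]\ge0$. For $\rho>1$,
$$\partial_{z_\alpha}v=-wy^\alpha+(\rho+1)z_\alpha\kappa,\qquad\partial_\rho v=a-\frac\rho wY+\frac r2\kappa .$$
Let $\mathcal O=\sum_\alpha(\partial^2_{z_\alpha}-z_\alpha\partial_{z_\alpha})$ be the Ornstein-Uhlenbeck operator. The chain rule gives
$$\begin{aligned}
\frac{\mathcal Of}{w^2}&=\sum_\alpha F''[y^\alpha,y^\alpha]-\frac{2(\rho+1)}wF''[Y,\kappa]+\frac{\rho+1}{\rho-1}\,rF''[\kappa,\kappa]+\frac{F'[Y]}w+\frac{r-N}{\rho-1}\,q,\\
2\partial_\rho q&=-2F''[a,\kappa]+\frac{2\rho}wF''[Y,\kappa]-rF''[\kappa,\kappa],\\
\frac2{w^2}\langle z,\nabla_zq\rangle&=\frac2wF''[Y,\kappa]-\frac{2r}{\rho-1}F''[\kappa,\kappa],\\
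\rho\,\partial_\rho f&=F'[v]-\frac{F'[Y]}w+\Big(c+\frac r2\Big)q.
\end{aligned}$$
When these four lines are added, the terms in $F''[Y,\kappa]$, $F''[\kappa,\kappa]$ and $F'[Y]$ cancel. The right sides sum to
$$\Lambda+\Big(c+\frac r2+\frac{r-N}{\rho-1}\Big)q.$$

Now put $z=G$ and take expectations. All derivatives involved grow at most polynomially in $z$, locally uniformly in $\rho>1$. We may therefore differentiate under the expectation and integrate by parts, which gives
$$\mathbb E\,\mathcal Of=0,\qquad\mathbb E\langle G,\nabla_zq\rangle=\mathbb E[(r-N)q].$$
Using (7) and $\frac1{\rho-1}-\frac2{w^2}=\frac1{\rho+1}$, we find
$$\rho\,\frac{d}{d\rho}\mathbb Ef+2\,\frac{d}{d\rho}\mathbb Eq\ \ge\ \mathbb E\Big[\Big(c+\frac r2+\frac{r-N}{\rho+1}\Big)q\Big]\ \ge\ 2\,\mathbb Eq\ \ge\ \frac2\rho\,\mathbb Eq.$$
Consequently
$$\Psi(\rho)=\mathbb Ef+\frac2\rho\,\mathbb Eq$$
is nondecreasing on $(1,\infty)$. It is continuous at $\rho=1$ by bounded convergence.

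**Step 3: the endpoints.** As $\rho\to\infty$, we have $v/\rho\to a-Y+\frac r2\kappa$. Outside the event defining $p$, all coordinates of this limit are positive, so $f\to0$. Since $f\le1$ and $q$ is bounded, $\limsup_{\rho\to\infty}\Psi(\rho)\le p$.

Put $Q(s)=F(a+(c+s)\kappa)$. At $\rho=1$ we have $f=Q(r)$ and $q=-Q'(r)$. Integration by parts shows that
$$\int_0^\infty(Q-2Q')(s+t)\,\tfrac12e^{-t/2}\,dt=Q(s).$$
A $\chi^2_N$ variable is the sum of a $\chi^2_{N-2}$ variable and an independent variable with density $\frac12e^{-t/2}$. Hence
$$\mathbb E\,Q(\chi^2_{N-2})=\Psi(1)\le p.\tag{8}$$

**Step 4: removing the perturbation.** Apply Ehrhard's inequality to the convex sets $\{\zeta:\Sigma^{1/2}\zeta\le a+(c+s)\kappa\}$, where the inequality is coordinatewise. It shows that $\psi(s)=\Phi^{-1}(1-Q(s))$ is concave. This function is also finite, smooth and nondecreasing.

Let $t=\psi(N-2)$, $\theta=\psi'(N-2)\ge0$ and $S=\chi^2_{N-2}-(N-2)$. Bounding $\psi$ by its tangent and using (8), we get
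$$\mathbb E\bar\Phi(t+\theta S)\le\mathbb E\,Q(\chi^2_{N-2})\le p\le\tfrac12 .$$
If $t<0$, the left side would be strictly larger than $\mathbb E\bar\Phi(\theta S)$, which is at least $1/2$ by Lemma 1. Thus $t\ge0$, and Lemma 1 gives $Q(N-2)=\bar\Phi(t)\le p$. Since $c+N-2=3N/2$, this is the claim. ∎

**Proof of Theorem 1.** After the reductions, the hypothesis reads $u^2/R^2\ge3N+|b|^2$, where $N=m+1$. Put
$$r_j=|x_j|,\qquad h_j=r_j-\sqrt{\Sigma_{jj}}\in[0,r_j],\qquad\tilde x_j=(x_j,h_j)\in\mathbb R^N,\qquad\beta=(b,u/R)\in\mathbb R^N.$$
We apply Lemma 2 with
$$\kappa_j=\frac{r_jh_j}u,\qquad y_j=\tilde x_j-\kappa_j\beta,\qquad a_j=u-\langle\beta,\tilde x_j\rangle+\tfrac12|\beta|^2\kappa_j.$$

*The covariance condition.* We have $|\tilde x_j|^2-\Sigma_{jj}=2r_jh_j=2u\kappa_j$. By (6), $d_{jl}\le|\tilde x_j-\tilde x_l|$. Therefore
$$\Sigma_{jl}=\tfrac12(\Sigma_{jj}+\Sigma_{ll}-d_{jl}^2)\ge\langle\tilde x_j,\tilde x_l\rangle-u(\kappa_j+\kappa_l)=\langle y_j,y_l\rangle-a_j\kappa_l-a_l\kappa_j,$$
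with equality for $j=l$. The last identity follows by expanding, since all terms containing $\beta$ cancel.

*The thresholds.* By the hypothesis on $u$, and because $r_j\le R$,
$$a_j+\frac{3N}2\kappa_j=u-\langle b,x_j\rangle-\frac{uh_j}R+\frac{r_jh_j}{2u}\Big(\frac{u^2}{R^2}+|b|^2+3N\Big)\le u-\langle b,x_j\rangle.\tag{9}$$

*The limiting event.* Write $G+\beta=(g+b,\zeta)$ and $t_j=\langle g+b,x_j\rangle$. We have $|g+b|^2\ge t_j^2/r_j^2$ and $\zeta-r_j\zeta^2/(2u)\le u/(2r_j)$. Hence
$$\begin{aligned}\langle G,y_j\rangle-a_j-\tfrac12|G|^2\kappa_j&=\langle G+\beta,\tilde x_j\rangle-u-\tfrac12|G+\beta|^2\kappa_j\\&=t_j-u+h_j\Big(\zeta-\frac{r_j\zeta^2}{2u}\Big)-\frac{r_jh_j}{2u}|g+b|^2\\&\le(t_j-u)\Big(1-\frac{h_j}{r_j}\cdot\frac{t_j+u}{2u}\Big).\end{aligned}$$
If $t_j<u$, the second factor is positive, so the whole expression is negative. It follows that
$$p\le P(\max_jt_j\ge u)\le P\big(|g+b|^2\ge3N+|b|^2\big)\le\tfrac12 .$$
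The last step is Kwapień's inequality, since $\mathbb E|g+b|^2=m+|b|^2$.

Lemma 2 and (9) now give
$$P\big(\max_j\,(X_j+\langle b,x_j\rangle)>u\big)\le F\Big(a+\frac{3N}2\kappa\Big)\le P(\max_jt_j\ge u)=P(\max_jt_j>u),$$
where the equality holds because each $t_j$ has a density. Together with (A2), this proves (3). For the linear model, $\mu^o(x)+X(x)=\langle Kg+b,x-x^*\rangle$, so (3) is an equality. ∎

**Proof of Proposition 1.** Let $A$ be an $m\times m$ matrix of independent standard normals. Take $\mu^o=0$, $X(0)=0$ and $X(x)=\langle Ax,x\rangle/(\sqrt2\,|x|)$ for $x\ne0$. If $|x|=r$, $|y|=s$ and $\langle x,y\rangle=rst$, then $d(x,y)^2=\frac12(r^2+s^2)-rst^2$. Thus
$$|x-y|^2-d(x,y)^2=\tfrac12(r-s)^2+rs(1-t)^2\ge0,$$
and (A1) holds.

We have $\sup_TX\ge\lambda_{\max}((A+A^\top)/2)/\sqrt2$. The Tracy-Widom theorem then gives $P(\sup_TX>\sqrt m-1)\to1$. The right side of (3) is $P(|g|>\sqrt m-1)$, which tends to $\Phi(\sqrt2)<1$ by the central limit theorem. ∎

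**Proof of Theorem 2.** Let $M=\max_jX_j$ and $s_j=|x_j|^2-\Sigma_{jj}$, so that $s_j\ge(|x_j|^2-\xi)_+$.

We first show that $\mathbb Ee^{\lambda M}\le W(\lambda)$. This is a weighted form of the comparison of Mourtada (2023). For $\theta>\lambda$, put $H(z)=(\sum_je^{\theta z_j})^{\lambda/\theta}$. Then $\partial_j\partial_lH\le0$ for $j\ne l$, and $\sum_l\partial_j\partial_lH=\lambda\,\partial_jH$. With $g$ independent of $X$, let
$$Z_j(t)=\sqrt{1-t}\,X_j+\sqrt t\,\langle g,x_j\rangle-\tfrac12\lambda ts_j.$$
Gaussian integration by parts gives, for $0<t<1$,
$$\begin{aligned}\frac d{dt}\mathbb EH(Z(t))&=\frac12\sum_{j,l}\Big(\langle x_j,x_l\rangle-\Sigma_{jl}-\frac{s_j+s_l}2\Big)\mathbb E\,\partial_j\partial_lH\\&=\frac14\sum_{j\ne l}\big(d_{jl}^2-|x_j-x_l|^2\big)\,\mathbb E\,\partial_j\partial_lH\ \ge0.\end{aligned}$$
Since $e^{\lambda\max_jz_j}\le H(z)\le k^{\lambda/\theta}e^{\lambda\max_jz_j}$, letting $\theta\to\infty$ proves the claim.

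The passage to a tail bound follows Gozlan et al. (2017). By Ehrhard's inequality, $\psi(s)=\Phi^{-1}(P(M\le s))$ is concave. It is strictly increasing, and $\psi(M)$ is standard normal. Put $t=\psi(u)$ and $\omega=\psi'(u)>0$. The tangent at $u$ gives $M-u\ge(\psi(M)-t)/\omega$, so
$$\ln W(\lambda)-\lambda u\ge\frac{\lambda^2}{2\omega^2}-\frac{\lambda t}\omega\ge-\frac{t_+^2}2.$$
Thus $t_+^2\ge2I(u)>0$. Since $P(M>u)=\bar\Phi(t)$, this proves (4).

Finally, substituting $g=\lambda z$ in the definition of $W$ gives
$$W(\lambda)=e^{\lambda^2\xi/2}\Big(\frac\lambda{\sqrt{2\pi}}\Big)^m\int_{\mathbb R^m}e^{-\lambda^2\Omega(z)/2}\,dz,\qquad\Omega(z)=\min_{x\in T}\big[|z-x|^2+(\xi-|x|^2)_+\big].\tag{10}$$
We have $\Omega(z)\ge\operatorname{dist}(z,T)^2$. For a hyper-cube, the integral is therefore at most $(D+\sqrt{2\pi}/\lambda)^m$. This is the stated bound on $W$, and the choice $\lambda=u/\xi$ gives (5). ∎

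**Proof of Corollary 1.** Theorem 2 gives $\ln W(\lambda)\le\lambda^2\xi/2+\lambda mD/\sqrt{2\pi}$. Optimizing over $\lambda$ yields $2I(u)\ge(u-mD/\sqrt{2\pi})_+^2/\xi$.

It remains to treat $u>3J$. Put
$$\sigma=\sqrt\xi,\qquad U=u/\sigma,\qquad\ell=\ln(1+2\sqrt mD/\sigma),\qquad B=\tfrac32\sqrt{m\ell}.$$
Since $\sigma\le\sup d\le\sqrt mD$, we have $\ell\ge\ln3>1$ and $J\ge\frac\sigma2\sqrt{m\ell}$. Hence $\frac32\sqrt m\le B\le3J/\sigma<U$.

For $s,t\ge0$ we have $\ln(1+st)\le\ln(1+s)+t/e$. Apply this with $s=2\sqrt mD/\sigma$ and $t=U/(2\sqrt{2\pi m})$. As $e\sqrt{2\pi}>6$,
$$2m\ln\Big(1+\frac{Du}{\sqrt{2\pi}\,\xi}\Big)\le\frac89B^2+\frac{\sqrt m\,U}{e\sqrt{2\pi}}\le UB\le U^2-(U-B)^2.$$
By (5), $\sqrt{2I(u)}\ge U-B\ge(u-3J)/\sigma>0$. The last inequality of the corollary is the standard bound $\bar\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. ∎

**Proof of Theorem 3.** For the lower bounds we take an empty dataset and $\mathbf z^{(i)}=-(\mu^o+X)$. We choose $\mu^o$ continuous, at most $\mu_0$, zero at the origin, and equal to $\mu_0$ outside a small neighbourhood of the origin.

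*(i)* The process $X(x)=\langle g,x\rangle$ satisfies (A1) and (A3), and attains its maximum $\gamma\|g\|_1$ at a vertex. Hence $\Pi\ge L$. Theorem 1 with $R=\gamma\sqrt m$ gives equality in the stated range.

For the factor $e$, we combine the integrated comparison of Vitale (2000) with an argument due to Kemperman (see Shorack and Wellner 1986). For $t<u$, apply the Sudakov-Fernique inequality to the vectors $(0,X_1-t,\dots,X_k-t)$ and $(0,\langle g,x_1\rangle-t,\dots,\langle g,x_k\rangle-t)$. With $M=\max_jX_j$, this gives
$$(u-t)\,P(M>u)\le\mathbb E(M-t)_+\le\int_t^\infty L(s)\,ds.$$
The variable $\gamma\|g\|_1$ is a sum of independent variables with log-concave densities, so $L$ is log-concave on $\mathbb R$. Thus $L(s)\le L(u)e^{-h(s-u)}$ for all $s$, where $h=-L'(u)/L(u)>0$. Taking $t=u-1/h$ gives $P(M>u)\le eL(u)$.

*(ii)* Put $V(u)=\operatorname{vol}(T_\xi)\,(u/(\sqrt{2\pi}\,\xi))^m$. The function $\Omega$ in (10) vanishes exactly on $T_\xi$. By dominated convergence, the integral in (10) tends to $\operatorname{vol}(T_\xi)>0$ as $\lambda\to\infty$. The choice $\lambda=u/\xi$ gives
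$$2I(u)\ge u^2/\xi-2\ln V(u)+o(1).$$
Since $\bar\Phi(t)\sim\varphi(t)/t$, Theorem 2 yields
$$\Pi(u)\le\bar\Phi\big(\sqrt{2I(u)}\big)\le(1+o(1))\,V(u)\,\bar\Phi(u/\sqrt\xi).$$

For the reverse inequality, let $S$ be a centred GP with covariance $\xi e^{-|x-y|^2/(2\xi)}$, and let $\mathcal H$ be the Gaussian Hilbert space it spans. Map $0$ to $0\in\mathcal H$, and map $x\in T_\xi$ to $S(x)$. This map is 1-Lipschitz, because
$$\|S(x)\|_{\mathcal H}=\sqrt\xi\le|x|,\qquad\|S(x)-S(y)\|^2_{\mathcal H}=2\xi\big(1-e^{-|x-y|^2/(2\xi)}\big)\le|x-y|^2.$$
Extend it to $\mathbb R^m$ by Kirszbraun's theorem, and compose the extension with the projection onto the ball of radius $\sqrt\xi$ in $\mathcal H$. A separable version $X$ of the resulting process satisfies (A1) and (A3), vanishes at the origin, and has the law of $S$ on $T_\xi$. Piterbarg's theorem, after rescaling, gives
$$\Pi(u)\ge P\big(\sup_{T_\xi}S>u\big)\sim V(u)\,\bar\Phi(u/\sqrt\xi).\qquad∎$$

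**Proof of Theorem 4.** Let $X^{(i)}$ be the centred part of $\mathbf z^{(i)}(x^*)-\mathbf z^{(i)}(\cdot)$. The event defining $\phi_2$ implies $\sup_T\sum_i|X^{(i)}|>u$.

This forces $\sup_T(\pm X^{(i)})>u/n$ for some component and some sign, so a union bound gives the first term. It also forces $\sup_T\sum_is_iX^{(i)}>u$ for some $s\in\{-1,1\}^n$. Each of these $2^n$ processes satisfies (A1) and (A3) with constants $\bar K,\bar\xi$. This follows from the triangle inequality in $L^2$, or from orthogonality in the independent case. A union bound gives the second term.

For sharpness, take $T=[-\gamma,\gamma]^m$, $x^*=0$, zero mean and
$$X^{(i)}(x)=K_i\sum_{\alpha=1}^m\big(g_{i\alpha}(x_\alpha)_++g'_{i\alpha}(-x_\alpha)_+\big),$$
where the coefficients are independent standard normals. The components are independent and satisfy (A1) with constants $K_i$.

Consider the $2^{n+m}$ variables $\sum_is_iX^{(i)}(x)$, where $s\in\{-1,1\}^n$ and $x$ is a vertex of $T$. They have variance $m\bar K^2\gamma^2$ and pairwise correlations less than $1$. By Bonferroni's inequality, as $u\to\infty$,
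$$\phi_2\ge(1-o(1))\,2^{n+m}\,\bar\Phi\Big(\frac u{\bar K\gamma\sqrt m}\Big)\ge(1-o(1))\,2^nP(\bar K\gamma\|g\|_1>u)\ge(1-o(1))\,2^n\mathcal B(u;\bar K,\bar\xi).\qquad∎$$
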